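# Non-Expansive Fuzzy Modal Logic Has a Greatest Extension by Continuous Connectives with Uniform Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The behaviour of a modal logic over fuzzy Kripke frames depends strongly on its propositional connectives. Gebhart, Schröder and Wild recently proved uniform interpolation for one choice, the non-expansive base, which consists of minimum, maximum, fuzzy negation and constant shifts. We determine how far their theorem extends. Among all sets of continuous connectives that contain the non-expansive base (rational shifts suffice), there is a greatest one whose modal logic has uniform interpolation. It consists of the *threshold connectives*, for which comparing the value with a threshold reduces to comparing the arguments with the images of that threshold under finitely many homeomorphisms. Its logic even has uniform Lyndon interpolation. Among the extensions by non-expansive connectives, only those that add nothing beyond real shifts can have uniform interpolation. We also classify the extensions of the non-expansive base by truncated linear maps, and show that no extension of Łukasiewicz modal logic by connectives, continuous or not, has Craig interpolation.

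## 1 Introduction

*Fuzzy modal logics* describe transition systems whose propositions and edges take values in the unit interval. As fuzzy description logics, they are used to represent vague knowledge. Their main design parameter is the set of propositional connectives. The Zadeh connectives (minimum, maximum and $1-x$) express rather little, so one adds t-norms, averages, discount factors, or linguistic hedges such as *very* ($x^2$) and *more or less* ($\sqrt x$).

*Non-expansive fuzzy modal logic* [13, 6] adds only shifts by constants. Gebhart, Schröder and Wild [7] proved that it has *uniform interpolation*: every formula has a least upper bound, in the pointwise order, among the formulae that omit a given atom. This interpolant has at most exponential size. In contrast, Craig interpolation already fails for the propositional Zadeh, Łukasiewicz and Pavelka logics [1, 7]. These failures are caused by missing connectives, and for propositional Łukasiewicz logic they can be repaired by adding division [1]. This raises the question of which connectives a fuzzy modal logic with uniform interpolation can have.

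We answer this question for continuous connectives, assuming that the Zadeh connectives and rational shifts are present. We describe an explicit class $\mathsf T$ of *threshold connectives* and prove that it is the greatest such set of connectives with uniform interpolation (Theorem 7.1). It contains the non-expansive base, all truncated scalings and all homeomorphisms of the unit interval. Its logic has uniform *Lyndon* interpolation, so one can also forget just the positive or just the negative occurrences of an atom.

The proof has four further consequences.

- In the non-expansive logic, any set of literals can be forgotten at the cost of a single exponential. This remains true after adding finitely many hedges together with their inverses (Theorem 5.3). The bound in [7] is stated for one atom and does not track polarities.
- No set of non-expansive connectives that is more expressive than the non-expansive base has uniform interpolation (Theorem 7.2).
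- An extension of the non-expansive base by non-constant truncated linear maps has Craig interpolation iff it has uniform Lyndon interpolation. This happens iff the maps are scalings whose factors generate, as a monoid, a group (Theorem 7.3).
- Łukasiewicz modal logic cannot be repaired. Craig interpolation fails whatever connectives are added, over fuzzy as well as over crisp frames (Theorem 6.3).

**Organization.** Section 2 fixes notation. Section 3 introduces threshold connectives, and Section 4 provides normal forms for them. Interpolants are constructed in Section 5. Section 6 derives restrictions on connectives from Craig interpolation, and Section 7 combines the two directions. Three proofs are given in the appendix.

**Related work.** The closest earlier work is [7]. Our elimination procedure generalizes its symbolic construction, which follows the method of Pitts [11] and Bílková [2]. In particular, the idea of recording side conditions on thresholds by truth constants comes from [7]. We verify the procedure by a model construction in the spirit of Visser's proof for two-valued $\mathbf K$ [12]. Uniform Lyndon interpolation was introduced, and proved for $\mathbf K$, by Kurahashi [10]. Exponential lower bounds for two-valued modal interpolants are proved in [4].

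Baaz and Veith [1] study interpolating extensions of propositional fuzzy logics, and ten Cate [3] characterizes two-valued modal languages through interpolation. Keisler [9] proves approximate forms of Craig interpolation for continuous first-order logic, whereas our results concern exact interpolants. Hedges in fuzzy description logics are studied in [8]. Lattice combinations of unary monotone maps, which appear in our normal forms, are known in aggregation theory as Sugeno utility functions [5].

## 2 Preliminaries on Connectives and Interpolation

A *connective* is a map $[0,1]^n\to[0,1]$. We write $\wedge$, $\vee$ and $\neg$ for minimum, maximum and $1-x$, and put $\operatorname{clip}(t)=\min(1,\max(0,t))$. For $c\in\mathbb R$, the *shift* $S_c$ is $x\mapsto\operatorname{clip}(x+c)$. Further, $x\oplus y=\operatorname{clip}(x+y)$ and $x\ominus y=\operatorname{clip}(x-y)$.

A connective is *monotone* if it is non-decreasing in every argument, and *non-expansive* if it is 1-Lipschitz for the maximum metric. The *dual* of $f$ is $f^d(x)=\neg f(\neg x_1,\dots,\neg x_n)$. A *hedge* is a continuous monotone unary connective; it need not fix $0$ or $1$. Hedges commute with non-empty suprema and infima. A connective is *$B$-definable* if it is a composite of projections and members of the set $B$.

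**Definition 2.1.** The *non-expansive base* $\mathsf N$ consists of $0,\neg,\wedge,\vee$ and all shifts. Allowing only rational shifts gives $\mathsf N_{\mathbb Q}$. A *base* is a set of continuous connectives containing $\mathsf N_{\mathbb Q}$.

For a set $B\supseteq\{0,\neg,\wedge,\vee\}$ of connectives, the logic $\mathrm{ML}(B)$ has the formulae
$$\phi::=p\mid f(\phi_1,\dots,\phi_n)\mid\Diamond\phi\qquad(p\text{ an atom},\ f\in B),$$
and $\Box$ abbreviates $\neg\Diamond\neg$. The size $|\phi|$ is the number of nodes of the syntax tree.

A *model* consists of a non-empty set $W$ of worlds, weights $R\colon W\times W\to[0,1]$, and values $p(w)\in[0,1]$ for the atoms. It is *crisp* if all weights are $0$ or $1$. Connectives are evaluated pointwise, and
$$(\Diamond\phi)(w)=\sup_{v\in W}\bigl(R(w,v)\wedge\phi(v)\bigr).$$
We write $\models\phi\le\psi$ if $\phi(w)\le\psi(w)$ at all worlds of all models, and $\phi\equiv\psi$ if equality always holds.

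The set $\operatorname{Lit}(\phi)$ records the polarities of atoms. Put $\operatorname{Lit}(p)=\{p\}$ and $\operatorname{Lit}(\Diamond\phi)=\operatorname{Lit}(\phi)$. The argument $\phi_i$ contributes $\operatorname{Lit}(\phi_i)$ to $\operatorname{Lit}(f(\phi_1,\dots,\phi_n))$ if $f$ is non-decreasing in that argument. Otherwise it contributes the complementary literals if $f$ is non-increasing in that argument, and both sets if not.

**Definition 2.2.** The logic $\mathrm{ML}(B)$, or briefly $B$, has

1. *Craig interpolation* if whenever $\models\phi\le\psi$, some $\theta$ in the atoms common to $\phi$ and $\psi$ satisfies $\models\phi\le\theta$ and $\models\theta\le\psi$;
2. *uniform interpolation* if for every $\phi$ and atom $p$ there is $\theta$, in the atoms of $\phi$ other than $p$, such that $\models\phi\le\theta$, and $\models\theta\le\psi$ for every $p$-free $\psi$ with $\models\phi\le\psi$;
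3. *uniform Lyndon interpolation* if for every $\phi$ and every set $\Sigma$ of literals there is $\theta$ with $\operatorname{Lit}(\theta)\subseteq\operatorname{Lit}(\phi)\cap\Sigma$ such that $\models\phi\le\theta$, and $\models\theta\le\psi$ for every $\psi$ with $\operatorname{Lit}(\psi)\subseteq\Sigma$ and $\models\phi\le\psi$.

Clearly (3) implies (2), and (2) implies (1) by eliminating atoms one at a time. The main theorem of [7] says that $\mathsf N$ has property (2). We do not use it below.

## 3 Threshold Connectives

The calculus of [7] reduces a bound on a compound formula to bounds on its arguments. We isolate the connectives for which such a reduction is possible.

**Definition 3.1.** Let $H$ be a finite set of homeomorphisms of $\mathbb R$. A continuous connective $f$ is *governed by $H$* if for all $t\in\mathbb R$ and $x,x'\in[0,1]^n$, the equalities
$$\operatorname{sgn}(x_j-h(t))=\operatorname{sgn}(x'_j-h(t))\qquad(1\le j\le n,\ h\in H)$$
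together imply $\operatorname{sgn}(f(x)-t)=\operatorname{sgn}(f(x')-t)$. A *threshold connective* is a continuous connective governed by some $H$. We write $\mathsf T$ for the set of threshold connectives, and $\mathsf T_{\rm iso}$ for the subset of those governed by a set of isometries.

**Example 3.2.** Constants, projections, $\wedge$ and $\vee$ are governed by the identity. For a homeomorphism $h$, the connective $\operatorname{clip}\circ h$ is governed by $\{h^{-1}\}$. This covers negation, shifts, scalings $\operatorname{clip}(sx)$ with $s>0$, and the hedges $x^2$ and $\sqrt x$. In particular $\mathsf N\subseteq\mathsf T_{\rm iso}\subseteq\mathsf T$.

A set of continuous connectives is *closed under quantification* if it contains $x\mapsto\max_y f(x,y)$ whenever it contains $f$.

**Lemma 3.3.** *Both $\mathsf T$ and $\mathsf T_{\rm iso}$ are closed under composition and quantification.*

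*Proof.* If $H$ governs $f$ and $H'$ governs $g_1,\dots,g_n$, then $\{h'\circ h\mid h\in H,\ h'\in H'\}$ governs $f(g_1,\dots,g_n)$. Moreover, $\operatorname{sgn}(\max_y f(x,y)-t)=\max_y\operatorname{sgn}(f(x,y)-t)$, so $H$ governs $\max_y f$. ∎

Quantification lets us concentrate on monotone connectives.

**Lemma 3.4.** *Let $B$ be a base whose definable connectives are closed under quantification. For every $B$-definable $f$ there is a monotone $B$-definable $F$ with $f(x)=F(x,\neg x)$.*

*Proof.* With $y$ and $z$ ranging over $[0,1]^n$, put
$$F(x,x')=\max_z\min_y f\bigl(\dots,\ (y_j\wedge(\neg x'_j\vee z_j))\vee(x_j\wedge z_j),\ \dots\bigr).$$
The inner minimum is the minimum of $f$ over the box $\prod_j[x_j\wedge z_j,\ \neg x'_j\vee z_j]$. This box shrinks as $x$ and $x'$ grow, so $F$ is monotone. For $x'=\neg x$ the box always contains $x$, and it equals $\{x\}$ when $z=x$. ∎

**Definition 3.5.** A point $a$ is *critical* for a monotone connective $F$ if $F(b)<F(a)$ for all $b\le a$ with $b\neq a$. Here points are ordered componentwise.

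For continuous monotone $F$ we have:
$$\text{if }F(0)\le t\le F(x),\text{ then there is a critical }a\le x\text{ with }F(a)=t.\tag{1}$$
Indeed, take a point $a$ of least coordinate sum in the compact set $\{a\le x\mid F(a)\ge t\}$. If $F(a)>t$, then $a\ne0$ and we could lower a coordinate. So $F(a)=t$, and $a$ is critical.

**Lemma 3.6.** *Let $F$ be continuous and monotone, and let $H$ be a finite set of homeomorphisms of $\mathbb R$.*

1. *If $H$ governs $F$, then every non-zero coordinate of a critical point $a$ equals $h(F(a))$ for some increasing $h\in H$.*
2. *If the conclusion of part 1 holds for both $F$ and $F^d$, then $F$ is governed by the maps $h$ and $t\mapsto1-h(1-t)$, for $h\in H$.*

The proof is in the appendix.

## 4 Normal Forms

We first decompose threshold connectives into hedges.

**Lemma 4.1.** *Every $f\in\mathsf T$ is a finite $\wedge,\vee$-combination of constants and terms $g(x_j)$ and $g(\neg x_j)$ with hedges $g\in\mathsf T$. The same holds for $\mathsf T_{\rm iso}$.*

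*Proof.* By Lemmas 3.3 and 3.4 it suffices to treat a monotone $F$ of arity $n\ge1$. Let $H^+$ consist of $t\mapsto t-1$ and the increasing members of a set governing $F$. For $\mathbf h\in(H^+)^n$ and $t\in\mathbb R$, put
$$G_{\mathbf h}(t)=F(\operatorname{clip}h_1(t),\dots,\operatorname{clip}h_n(t)).$$
We claim that
$$F(x)=\bigvee_{\mathbf h}\bigwedge_{j=1}^nG_{\mathbf h}(h_j^{-1}(x_j)).$$
The disjunct for $\mathbf h$ equals $G_{\mathbf h}(\tau)$, where $\tau=\min_jh_j^{-1}(x_j)$. Since $h_j(\tau)\le x_j$ for all $j$, it is at most $F(x)$.

Conversely, let $t=F(x)$, and take a critical $a\le x$ with $F(a)=t$. If $a_j>0$, choose $h_j\in H^+$ with $h_j(t)=a_j$ by Lemma 3.6. If $a_j=0$, let $h_j$ be the translation by $-1$. Then $\tau\ge t$, so $G_{\mathbf h}(\tau)\ge F(a)=t$.

Finally, each map $G_{\mathbf h}\circ h_j^{-1}$ is a hedge composed of $F$ and the connectives $\operatorname{clip}\circ h_i\circ h_j^{-1}$. By Lemma 3.3 it lies in $\mathsf T$ or $\mathsf T_{\rm iso}$, respectively. ∎

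When a hedge is moved past a modality, it acts on the weights. For a hedge $f$ we therefore define auxiliary modalities
$$(\Diamond_f\phi)(w)=f(0)\vee\sup_v\bigl(f(R(w,v))\wedge\phi(v)\bigr),$$
$$(\Box_f\phi)(w)=f(1)\wedge\inf_v\bigl(f(1-R(w,v))\vee\phi(v)\bigr).$$
Worlds $v$ with $R(w,v)=0$ do not affect these values.

**Definition 4.2.** Let $M$ be a set of hedges that contains the identity and is closed under composition and duals. The *normal forms over $M$* are given by
$$\alpha::=c\mid f(\ell)\mid\alpha\wedge\alpha\mid\alpha\vee\alpha\mid\Diamond_f\alpha\mid\Box_f\alpha\qquad(c\in[0,1],\ f\in M,\ \ell\text{ a literal}).$$
We write $\operatorname{Lit}(\alpha)$ for the set of literals $\ell$ occurring in $\alpha$. Each of $c$, $f(\ell)$, $\Diamond_f$ and $\Box_f$ counts as one node.

Up to equivalence, normal forms are closed under negation and under application of members of $M$. This follows from the De Morgan laws, the distribution of hedges over $\wedge$ and $\vee$, and the equivalences
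$$f(\Diamond_g\alpha)\equiv\Diamond_{f\circ g}f(\alpha),\qquad f(\Box_g\alpha)\equiv\Box_{f\circ g}f(\alpha),$$
$$\neg\Diamond_f\alpha\equiv\Box_{f^d}\neg\alpha,\qquad\neg f(\ell)\equiv f^d(\neg\ell).$$
Neither operation changes the number of nodes. Negation complements the literals, and applying a hedge preserves them.

We also need to translate back to ordinary modalities. A hedge $\eta$ is a *section* of a hedge $f$ if $f(\eta(y))=(y\vee f(0))\wedge f(1)$ for all $y$. For example, $S_{-c}$ is a section of $S_c$, and the inverse of a bijective hedge is a section of it. If $\eta$ and $\eta'$ are sections of $f$ and $f'$, then $\eta'\circ\eta$ is a section of $f\circ f'$, and $\eta^d$ is a section of $f^d$.

**Lemma 4.3.** *Let $f$ be a hedge.*

1. *If $\eta$ is a section of $f$, then $\Diamond_f\phi\equiv f(\Diamond\eta(\phi))$.*
2. *If $f\in\mathsf T$, then there are finitely many pairs of hedges $\gamma_h,\eta_h\in\mathsf T$ such that $\Diamond_f\phi\equiv\bigvee_h\gamma_h(\Diamond\eta_h(\phi))$ for all $\phi$.*

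*Proof.* The value $(\Diamond_f\phi)(w)$ is the supremum of $f(x)\wedge(y\vee f(0))$ over the pairs $(x,y)=(R(w,v),\phi(v))$. Since hedges commute with suprema, it suffices to establish an identity
$$f(x)\wedge(y\vee f(0))=\bigvee_h\gamma_h(x\wedge\eta_h(y)).\tag{2}$$
In part 1 it holds with the single pair $(f,\eta)$. In part 2, take $H^+$ as in the proof of Lemma 4.1, and for $h\in H^+$ put
$$\eta_h=\operatorname{clip}\circ h,\qquad\gamma_h(z)=f(z)\wedge\bigl(f(0)\vee\operatorname{clip}h^{-1}(z)\bigr).$$

Each disjunct of (2) lies between $f(0)$ and $f(x)$. If $h(y)\le0$, it equals $f(0)$. Otherwise $\eta_h(y)\le h(y)$, so it is at most $f(0)\vee y$. Thus the right side of (2) is at most the left side, whose value we call $t$.

If $t=f(0)$, we are done. Otherwise $t\le y$, and (1) gives a critical $a$ with $0<a\le x$ and $f(a)=t$. By Lemma 3.6, $a=h(t)$ for some $h\in H^+$. Then $x\wedge\eta_h(y)\ge a$ and $\gamma_h(a)=t$. ∎

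## 5 Uniform Lyndon Interpolation

Fix a set $\Sigma$ of literals to be retained. For a finite multiset $\Gamma$ of normal forms, read conjunctively, we define a normal form $E(\Gamma)$. Empty conjunctions are $1$ and empty disjunctions are $0$. The propositional clauses, applied in any fixed order, are
$$E(\Gamma,c)=E(\Gamma)\wedge c,\qquad E(\Gamma,\alpha\wedge\beta)=E(\Gamma,\alpha,\beta),$$
$$E(\Gamma,\alpha\vee\beta)=E(\Gamma,\alpha)\vee E(\Gamma,\beta).$$

If none of them applies, then $\Gamma$ consists of terms $h(\ell)$, diamonds $\Diamond_{f_i}\alpha_i$ for $i\in I$, and boxes $\Box_{g_j}\beta_j$ for $j\in K$. For $J\subseteq K$, let $\beta_J$ be the multiset of the $\beta_j$ with $j\in J$. The *crossing constant*
$$f\star g=\max_{r\in[0,1]}\bigl(f(r)\wedge g(1-r)\bigr)$$
is the largest degree to which a lower and an upper constraint on one number $r$ can hold together. We put
$$L_\Gamma=\bigwedge_{h(\ell)\in\Gamma,\ \ell\in\Sigma}h(\ell)\ \wedge\bigwedge_{h(\ell)\in\Gamma}h(1)\ \wedge\bigwedge_{h(p),\,h'(\neg p)\in\Gamma}h\star h',$$
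$$E(\Gamma)=L_\Gamma\ \wedge\bigwedge_{\emptyset\ne J\subseteq K}\ \bigvee_{j\in J}\Box_{g_j}E(\beta_J)\ \wedge\bigwedge_{i\in I,\ J\subseteq K}\Bigl(\Diamond_{f_i}E(\alpha_i,\beta_J)\vee\bigvee_{j\in J}f_i\star g_j\Bigr).$$

For shifts, the modal constraints can be sorted once and for all, as in [7]. For general hedges their order depends on the threshold, which is why we use all subsets $J$.

For worlds $w'$ and $w$ of possibly different models, write $w'\sqsubseteq w$ if $\psi(w')\le\psi(w)$ for every formula $\psi$, over arbitrary connectives, with $\operatorname{Lit}(\psi)\subseteq\Sigma$.

**Proposition 5.1.** *Let $\Gamma$ have $n$ nodes in total.*

1. *$E(\Gamma)$ has $2^{O(n)}$ nodes. All its hedges occur in $\Gamma$, and $\operatorname{Lit}(E(\Gamma))\subseteq\operatorname{Lit}(\Gamma)\cap\Sigma$.*
2. *$\models\bigwedge\Gamma\le E(\Gamma)$.*
3. *If $E(\Gamma)(w)>t\ge0$, then some world $w'\sqsubseteq w$ of some model satisfies $(\bigwedge\Gamma)(w')\ge t$.*

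The proof is in the appendix. Part 3 immediately gives
$$\operatorname{Lit}(\psi)\subseteq\Sigma\ \text{ and }\models\textstyle\bigwedge\Gamma\le\psi\quad\Longrightarrow\quad\models E(\Gamma)\le\psi.\tag{3}$$

**Theorem 5.2.** *$\mathrm{ML}(\mathsf T)$ has uniform Lyndon interpolation.*

*Proof.* Let $M$ be the set of hedges in $\mathsf T$. We first check that normal forms can be chosen to respect polarities.

For $f\in\mathsf T$, Lemma 4.1 gives a modality-free normal form $\nu\equiv f(p_1,\dots,p_n)$. Apply the construction to $\nu$, retaining the literals of $f(p_1,\dots,p_n)$. By Proposition 5.1 and (3), $E(\nu)$ is equivalent to $f(p_1,\dots,p_n)$ and uses only those literals. Substituting into these normal forms, we see by induction that every formula $\phi$ has an equivalent normal form $\alpha$ with $\operatorname{Lit}(\alpha)\subseteq\operatorname{Lit}(\phi)$.

Now let $\Sigma$ be given. By Proposition 5.1 and (3), $E(\alpha)$ has the properties required of an interpolant. Lemma 4.3(2) and the equivalence $\Box_g\beta\equiv\neg\Diamond_{g^d}\neg\beta$ translate it into $\mathrm{ML}(\mathsf T)$ without changing its literals. ∎

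The same construction works in smaller bases that provide sections.

**Theorem 5.3.** *Let $A$ be a set of hedges, each of which has a section that is a composite of members of $A$. Then $\mathrm{ML}(\mathsf N\cup A)$ has uniform Lyndon interpolation. If $A$ is finite, then the interpolants of $\phi$ have size $2^{O(|\phi|)}$, independently of $\Sigma$.*

*Proof.* Let $M$ be the monoid generated by the shifts, the members of $A$ and their duals. Pushing negations and hedges inwards turns $\phi$ into a normal form $\alpha$ over $M$ with at most $|\phi|$ nodes and the same literals. Every member of $M$ has a section in $M$, and every constant $c$ equals $S_c(0)$. Hence Lemma 4.3(1) translates $E(\alpha)$ into $\mathrm{ML}(\mathsf N\cup A)$.

This translation duplicates no subformula. If $A$ is finite, then the hedges in $\alpha$ and their sections are composites of $O(|\phi|)$ generators. So each node of $E(\alpha)$ becomes $O(|\phi|)$ nodes. ∎

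The case $A=\emptyset$ contains the uniform interpolation theorem of [7] and its bound on syntactic size.

## 6 Consequences of Craig Interpolation

All our negative results come from one family of valid inequalities. With atoms $p,s,q_1,q_2$, put
$$X=\Diamond(q_1\wedge p)\ominus\tfrac12,\qquad Y=\Box(q_2\vee\neg p)\ominus\tfrac12,$$
$$X'=\Diamond\bigl(q_1\wedge(s\oplus\tfrac12)\bigr)\ominus\tfrac12,\qquad Y'=\Diamond\bigl((q_2\ominus\tfrac12)\wedge\neg s\bigr).$$

**Lemma 6.1.** *At every world, $X\le X'$ or $Y\le Y'$.*

*Proof.* Suppose that $X>X'$ and $Y>0$ at $w$. Then there is $v$ such that $R(w,v)$, $q_1(v)$ and $p(v)$ all exceed $X'+\frac12$. The definition of $X'$ forces $s(v)\oplus\frac12\le X'+\frac12<1$, so $s(v)<\frac12$. Since $1-R(w,v)$ and $1-p(v)$ are below $\frac12$, the definition of $Y$ forces $q_2(v)\ge Y+\frac12$. As $Y\le\frac12$, the world $v$ shows that $Y'\ge Y$. ∎

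Let $B$ be any set of connectives containing $0,\neg,\wedge,\vee$ and $S_{\pm1/2}$. Fix a monotone $B$-definable $F$, two argument positions $i\ne j$, and $c,d\in\{0,\frac12\}$. Take fresh atoms $r_1,\dots,r_n$. Let $G(x,y)$ be the formula $F(r_1,\dots,r_n)$ with $r_i$ replaced by $r_i\wedge(x\oplus c)$ and $r_j$ replaced by $r_j\wedge(y\oplus d)$. Lemma 6.1 gives
$$\models G(X,Y)\le G(X',1)\vee G(1,Y').\tag{4}$$
A Craig interpolant of (4) contains neither $p$ nor $s$.

We test interpolants on *stars*. These are finite models consisting of a root and some leaves, in which only edges from the root to a leaf may have positive weight. A leaf has *type* $(\rho,y_1,y_2)$ if its edge has weight $\rho$ and $q_1,q_2$ take the values $y_1,y_2$ there. Its *profile* is $(\rho\wedge y_1,\ y_2)$. The atoms $r_k$ are $0$ at the leaves, and $q_1,q_2$ are $0$ at the root.

**Lemma 6.2.** *Let $\theta$ be a Craig interpolant of (4). Let $a$ be critical for $F$, with $a_i\in(c,c+\frac12]$ and $a_j\in(d,d+\frac12]$, and put*
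$$u=\bigl(a_i-c+\tfrac12,\ a_j-d+\tfrac12\bigr)\in(\tfrac12,1]^2.$$
*Consider a star with $(r_1,\dots,r_n)=a$ at its root $w$.*

1. *If some leaf has profile $u$, then $\theta(w)\ge F(a)$.*
2. *If no leaf has profile $\ge u$, then $\theta(w)<F(a)$.*

*For crisp stars it suffices that $\theta$ is an interpolant over crisp models.*

*Proof.* We may choose the values of $p$ and $s$ freely.

For part 1, let $p$ be $1$ at one leaf of profile $u$ and $0$ elsewhere. That leaf has weight greater than $\frac12$, so $X=u_1-\frac12$ and $Y=u_2-\frac12$ at $w$. Hence the left side of (4) equals $F(a)$.

For part 2, let $s$ be $1$ at the leaves with $\rho\wedge y_1<u_1$, and $0$ elsewhere. All the other leaves have $y_2<u_2$. So $X'<u_1-\frac12$ and $Y'<u_2-\frac12$ at $w$. Since $a$ is critical, both disjuncts on the right of (4) are below $F(a)$. ∎

Let $\Diamond\chi_1,\dots,\Diamond\chi_k$ be the outermost modal subformulae of $\theta$. The value of $\theta$ at the root depends on the leaves only through these $k$ formulae. The value of $\chi_l$ at a leaf depends only on the atoms at that leaf. A counting argument now yields our first negative result.

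**Theorem 6.3.** *Let $B$ be a set of connectives, not necessarily continuous, that contains $0,\neg,\wedge,\vee$. Suppose that*

1. *$B$ contains $\oplus$, or*
2. *$B\supseteq\mathsf N_{\mathbb Q}$, and some binary $B$-definable connective is strictly increasing in each argument on a non-degenerate rectangle.*

*Then $\mathrm{ML}(B)$ lacks Craig interpolation, both over all models and over crisp models.*

*Proof.* Assume Craig interpolation. In case 1, an interpolant of $p\wedge\neg p\le s\vee\neg s$ is an atom-free formula with constant value $\frac12$. So we may assume that $S_{\pm1/2}\in B$. Take $F=\oplus$, for which all points of $(0,\frac12]^2$ are critical. In case 2, use $\wedge$ and $\vee$ with constants to confine the arguments to a non-degenerate rational subrectangle. This gives a monotone $F$ for which all interior points of that rectangle are critical.

In either case there are $c,d$ such that $(c,c+\frac12]\times(d,d+\frac12]$ contains infinitely many pairwise incomparable critical points. Let $\theta$ interpolate (4), with $k$ outermost modal subformulae. Choose $k+1$ of the points, say $a^0,\dots,a^k$, with associated pairs $u^0,\dots,u^k$. Form the crisp star with leaves of types $(1,u^l_1,u^l_2)$.

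Each of the $k$ modal subformulae attains its value at one leaf. So some leaf $l$ can be deleted without changing any of these values. Put $(r_1,r_2)=a^l$ at the root. By Lemma 6.2, $\theta\ge F(a^l)$ before the deletion and $\theta<F(a^l)$ after it, a contradiction. ∎

Case 2 applies, for instance, to the product and to the arithmetic mean.

By also varying the weights, we can extract more from an interpolant. For a continuous unary connective $\chi$, let $\chi^\uparrow(y)=\max_{z\le y}\chi(z)$. For a base $B$, a *$B$-link* is a hedge $S_e\circ\chi^\uparrow\circ S_{e'}$ with $e,e'$ rational and $\chi$ a unary $B$-definable connective.

**Lemma 6.4.** *Let $B$ be a base with Craig interpolation, and let $F$ be monotone and $B$-definable. There is a finite set $U$ of $B$-links with the following property. Whenever $a$ is critical for $F$ and $a_j>0$, there are $\eta,\gamma\in U$ such that*
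$$a_j=\eta(F(a))\qquad\text{and}\qquad F(a)=\gamma(a_j).$$

*Proof.* We first relate two coordinates of a critical point. Fix $F,i,j,c,d$ as for (4), and an interpolant $\theta$ with outermost modal subformulae $\Diamond\chi_1,\dots,\Diamond\chi_k$. Write $\chi_l(y)$ for the value of $\chi_l$ at a leaf with $q_1=1$ and $q_2=y$. All diamonds vanish at leaves, so this is a unary $B$-definable connective. For $a$ and $u$ as in Lemma 6.2, we claim that
$$u_1=\chi_l^\uparrow(u_2)\quad\text{for some }l.$$

Suppose not. Call $l$ *low* if $\chi_l^\uparrow(u_2)<u_1$, and *high* if $\chi_l^\uparrow(u_2)>u_1$. Choose $\rho\in[0,u_1)$ with $\rho\ge\chi_l(u_2)$ for all low $l$. For each high $l$, continuity gives $y_l<u_2$ with $\chi_l(y_l)>u_1$.

Form a star with $(r_1,\dots,r_n)=a$ at the root, one leaf of type $(\rho,1,u_2)$, and one leaf of type $(u_1,1,y_l)$ for each high $l$. No leaf has profile $\ge u$. Now add a leaf of type $(u_1,1,u_2)$. It contributes $u_1\wedge\chi_l(u_2)$ to $\Diamond\chi_l$. For low $l$, the first leaf already contributes this value. For high $l$, the leaf chosen for $l$ already contributes $u_1$. So $\theta$ keeps its value, which contradicts Lemma 6.2 and proves the claim.

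The claim says that $a_i=(S_{c-1/2}\circ\chi_l^\uparrow\circ S_{1/2-d})(a_j)$. There are finitely many choices of $i,j,c,d$. Hence finitely many links suffice to map any non-zero coordinate of a critical point to any other non-zero coordinate.

Apply this to the connective $F(x)\wedge z$. If $a$ is critical for $F$ and $a_j>0$, then $F(a)>0$, and $(a,F(a))$ is critical for $F(x)\wedge z$. The lemma follows. ∎

**Proposition 6.5.** *If a base $B$ has Craig interpolation, then every monotone $B$-definable connective lies in $\mathsf T$. If moreover all members of $B$ are non-expansive, it lies in $\mathsf T_{\rm iso}$.*

*Proof.* Given such a connective $F$, take $U$ from Lemma 6.4. For $\eta,\gamma\in U$, the set
$$Z=\{t\in[0,1]\mid\gamma(\eta(t))=t\}$$
is compact, and $\eta$ is strictly increasing on it. If $Z\ne\emptyset$, extend $\eta|_Z$ affinely across the bounded gaps of $Z$, and with slope $1$ on the two unbounded ones. This gives an increasing homeomorphism $h_{\eta,\gamma}$ of $\mathbb R$.

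By Lemma 6.4, every non-zero coordinate of a critical point $a$ has the form $h_{\eta,\gamma}(F(a))$. The same argument applies to $F^d$, so Lemma 3.6(2) gives $F\in\mathsf T$.

If the members of $B$ are non-expansive, then so are all $B$-links. For $t,t'\in Z$ we then have $|t-t'|\le|\eta(t)-\eta(t')|\le|t-t'|$. So every $h_{\eta,\gamma}$ is a translation. ∎

## 7 The Greatest Base with Uniform Interpolation

We can now state the main result.

**Theorem 7.1 (Greatest base).** *The base $\mathsf T$ has uniform Lyndon interpolation, and it contains every base with uniform interpolation. Consequently, the following are equivalent for any set $C$ of continuous connectives.*

1. *$C$ is contained in a base with uniform interpolation.*
2. *$C$ is contained in a base with uniform Lyndon interpolation.*
3. *Every member of $C$ is a threshold connective.*

*If all members of $C$ are monotone, then these conditions are also equivalent to $C$ being contained in a base with Craig interpolation.*

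*Proof.* The first assertion is Theorem 5.2. Let $B$ be a base with uniform interpolation. We show that its definable connectives are closed under quantification.

Let $f(x,y)$ be $B$-definable, and let $\theta$ be the uniform interpolant of $f(q_1,\dots,q_n,p)$ with respect to $p$. In one-world models with $R=0$, the formula $\theta$ computes a $B$-definable connective $\theta_0$, and $\theta_0(x)\ge\max_yf(x,y)$. For rational $\varepsilon\in(0,1)$, uniform continuity gives a finite set $D\subseteq[0,1]\cap\mathbb Q$ with
$$\models f(q_1,\dots,q_n,p)\le\Bigl(\bigvee_{c\in D}f(q_1,\dots,q_n,c)\Bigr)\oplus\varepsilon.$$
The right side is $p$-free, so $\theta_0(x)\le\max_yf(x,y)+\varepsilon$. Hence $\theta_0=\max_yf$.

By Lemma 3.4, every member of $B$ has the form $F(x,\neg x)$ with $F$ monotone and $B$-definable. Proposition 6.5 and Lemma 3.3 give $B\subseteq\mathsf T$. The equivalences follow, the last one directly from Proposition 6.5. ∎

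Restricted to non-expansive connectives, the argument characterizes the logic of [7].

**Theorem 7.2.** *If a base $B$ consists of non-expansive connectives and has uniform interpolation, then every member of $B$ is $\mathsf N$-definable.*

*Proof.* The preceding proof, with the second part of Proposition 6.5, gives $B\subseteq\mathsf T_{\rm iso}$. By Lemma 4.1 it remains to see that the hedges in $\mathsf T_{\rm iso}$ are $\mathsf N$-definable. This is Lemma A.1. ∎

A base contained in $\mathsf T$ need not itself have interpolation. For linear connectives we can say exactly when it does.

**Theorem 7.3.** *Let $A$ be a set of non-constant connectives of the form $\operatorname{clip}(s_1x_1+\dots+s_nx_n)$ with real coefficients. The following are equivalent.*

1. *$\mathsf N\cup A$ has Craig interpolation.*
2. *$\mathsf N\cup A$ has uniform Lyndon interpolation.*
3. *Each member of $A$ has exactly one non-zero coefficient, and the multiplicative monoid $P$ generated by these coefficients is a group.*

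*Proof.* Clearly 2 implies 1. Assume 1. A member of $A$ takes a value in $(0,1)$ at some interior rational point of the cube. If it had two non-zero coefficients, we could fix the other arguments at that point and negate the arguments with negative coefficients. This would contradict Theorem 6.3(2). So, up to dummy arguments, $A$ consists of scalings $\operatorname{clip}(sx)$ with $s>0$.

Every definable unary connective is then piecewise affine, with finitely many pieces and slopes in $\{0\}\cup P\cup-P$. Hence every link is piecewise affine, with finitely many pieces and slopes in $\{0\}\cup P$. For a scaling $\operatorname{clip}(sx)$ in $A$, all sufficiently small $a>0$ are critical. By Lemma 6.4, finitely many links together take the value $t/s$ at every sufficiently small $t>0$. One of their affine pieces must therefore have slope $1/s$. So $1/s\in P$, and 3 follows.

Assume 3, and let $s$ be one of the coefficients. Write $1/s=s_1\cdots s_m$ with coefficients $s_1\ge\dots\ge s_m$ from $A$. On $[0,1]$ we have $\operatorname{clip}(\sigma\operatorname{clip}(\tau x))=\operatorname{clip}(\sigma\tau x)$ for positive $\sigma,\tau$ with $\tau\le1$ or $\sigma\ge1$. So the composite of the corresponding scalings, with $s_1$ outermost, is $\operatorname{clip}(x/s)$. This is a section of $\operatorname{clip}(sx)$, and Theorem 5.3 gives 2. ∎

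**Example 7.4.** Adding the discount $x/2$ to $\mathsf N$ destroys Craig interpolation, and also adding $\operatorname{clip}(3x)$ does not restore it. Adding $x/4$ and $\operatorname{clip}(2x)$ instead gives uniform Lyndon interpolants of exponential size.

Similarly, $\mathsf N\cup\{x^2\}$ lacks Craig interpolation. Its links are Lipschitz, so finitely many of them cannot cover the graph of $\sqrt t$ near $0$, as Lemma 6.4 would require. In contrast, Theorem 5.3 applies to $\mathsf N\cup\{x^2,\sqrt x\}$.

## 8 Conclusions

Among the extensions of non-expansive fuzzy modal logic by continuous connectives, the logic of threshold connectives is the greatest one with uniform interpolation, and its interpolants can be chosen to respect polarities. The non-expansive logic is itself the greatest such logic whose connectives are all non-expansive. In the presence of rational shifts, addition, multiplication and averaging each rule out Craig interpolation, whatever other connectives are added.

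We have not determined which individual bases below $\mathsf T$ have interpolation, beyond the necessary condition of Lemma 6.4 and the cases settled by Theorems 5.3 and 7.3. It also remains to find the counterpart of Theorem 7.1 over crisp frames, where the proof of Lemma 6.4 is not available, and in the presence of fixpoint operators.

## A Appendix: Deferred Proofs

### Details for Section 3

*Proof of Lemma 3.6.* For part 1, let $a$ be critical with $a_j>0$, and put $t=F(a)$. Then $a_j=h(t)$ for some $h\in H$. Otherwise we could lower $a_j$ slightly without changing any sign in Definition 3.1, and $F$ would keep the value $t$.

It remains to find an increasing such $h$. Let $e_j$ be the $j$-th unit vector. For small $\delta>0$, put $t_\delta=F(a-\delta e_j)<t$. By (1), choose a critical $b^\delta\le a-\delta e_j$ with $F(b^\delta)=t_\delta$. As $\delta\to0$, every accumulation point $b$ of the $b^\delta$ satisfies $b\le a$ and $F(b)=t$, so $b=a$. Thus $b^\delta_j\to a_j>0$. By the previous paragraph and finiteness of $H$, one $h\in H$ satisfies $b^\delta_j=h(t_\delta)$ along a sequence $\delta\to0$. Then $h(t)=a_j>h(t_\delta)$ and $t>t_\delta$, so $h$ is increasing.

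For part 2, note that $F(x)\ge t$ always holds if $t\le F(0)$. Otherwise, by (1), it holds iff $x\ge a$ for some critical $a$ with $F(a)=t$. Each coordinate of such an $a$ is $0$ or of the form $h(t)$. So the signs of the numbers $x_j-h(t)$ determine whether $F(x)\ge t$. Likewise, $F(x)\le t$ is equivalent to $F^d(\neg x)\ge1-t$, which is determined by the signs of the numbers $x_j-(1-h(1-t))$. ∎

### Details for Section 5

*Proof of Proposition 5.1.*

**Part 1.** The claims about hedges and literals follow directly from the clauses. A propositional clause makes at most two calls, each on at most $n-1$ nodes. With $k=|I|+|K|$, the modal clause makes at most $k2^k\le4^k$ calls, counted with repetitions, each on at most $n-k$ nodes. So the recursion tree has depth at most $n$ and at most $4^n$ leaves. Charging $O(n^2)$ nodes of output to each call gives the bound $O(n^34^n)$.

We prove parts 2 and 3 by induction on $n$. The propositional cases are immediate, using distributivity for $\vee$. So assume that the modal clause applies.

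**Part 2.** Let $t=(\bigwedge\Gamma)(w)$. We show that each conjunct of $E(\Gamma)$ is at least $t$ at $w$. For $L_\Gamma$, this follows from $h(1)\ge h(\ell(w))$ and $h\star h'\ge h(p(w))\wedge h'(1-p(w))$.

Let $\emptyset\ne J\subseteq K$. The sets $A_j=\{r\in[0,1]\mid g_j(1-r)<t\}$ are upward closed, so they are linearly ordered by inclusion. Choose $j\in J$ with $A_j$ least. If $R(w,v)\in A_j$, then all members of $\beta_J$ are at least $t$ at $v$, so $E(\beta_J)(v)\ge t$ by induction. Also $g_j(1)\ge t$. Hence $\Box_{g_j}E(\beta_J)$ is at least $t$ at $w$.

Let $i\in I$ and $J\subseteq K$. We may assume that $f_i(0)$ and all $f_i\star g_j$ with $j\in J$ are below $t$, since otherwise the conjunct is at least $t$. Take any $t'<t$ that bounds these numbers from above. There is $v$ with $f_i(R(w,v))>t'$ and $\alpha_i(v)>t'$. For $j\in J$, the inequality $f_i\star g_j\le t'$ forces $g_j(1-R(w,v))\le t'<t$, so $\beta_j(v)\ge t$. By induction $E(\alpha_i,\beta_J)(v)>t'$. Letting $t'$ tend to $t$ shows that $\Diamond_{f_i}E(\alpha_i,\beta_J)$ is at least $t$ at $w$.

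**Part 3.** Suppose $E(\Gamma)(w)>t$. We build a model with a new root $w'$.

*Atoms.* For an atom $p$, let $l_p$ be the least $r\in[0,1]$ with $h(r)\ge t$ for all $h(p)\in\Gamma$. Let $u_p$ be the greatest $r\in[0,1]$ with $h'(1-r)\ge t$ for all $h'(\neg p)\in\Gamma$. The conjuncts $h(1)$ of $L_\Gamma$ ensure that these numbers exist, and the crossing constants ensure that $l_p\le u_p$.

Let $p(w')$ be the point of $[l_p,u_p]$ nearest to $p(w)$. Then all terms $h(\ell)\in\Gamma$ are at least $t$ at $w'$. If $p\in\Sigma$, then $p(w)\ge l_p$, so $p(w')\le p(w)$. If $\neg p\in\Sigma$, then $p(w)\le u_p$, so $p(w')\ge p(w)$.

*Copies of successors.* For each world $v$ of the original model, let $J(v)=\{j\in K\mid g_j(1-R(w,v))<t\}$. If $J(v)\ne\emptyset$, then $\Box_{g_j}E(\beta_{J(v)})$ exceeds $t$ at $w$ for some $j\in J(v)$. Hence $E(\beta_{J(v)})(v)>t$. Induction gives $v'\sqsubseteq v$ at which all members of $\beta_{J(v)}$ are at least $t$. If $J(v)=\emptyset$, take $v'=v$ in a copy of the original model. In both cases, attach $v'$ to $w'$ with weight $R(w,v)$.

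*Witnesses for diamonds.* For each $i\in I$ with $f_i(0)<t$, let $J_i=\{j\in K\mid f_i\star g_j<t\}$. The conjunct for $(i,J_i)$ yields a world $v_i$ with $f_i(R(w,v_i))>t$ and $E(\alpha_i,\beta_{J_i})(v_i)>t$. Induction gives $z_i\sqsubseteq v_i$ at which $\alpha_i$ and all members of $\beta_{J_i}$ are at least $t$. Attach $z_i$ to $w'$ with the least weight $\rho_i$ such that $f_i(\rho_i)\ge t$. Then $\rho_i\le R(w,v_i)$.

We use pairwise disjoint copies of the models of all these worlds, and set all remaining weights to $0$. Truth values inside the copies are unchanged.

*Values of $\Gamma$.* Each diamond $\Diamond_{f_i}\alpha_i$ is at least $t$ at $w'$, either because $f_i(0)\ge t$ or because of $z_i$.

Consider a box $\Box_{g_j}\beta_j$. The conjunct for $J=\{j\}$ gives $g_j(1)>t$, which also takes care of all edges of weight $0$. The worlds $v'$ satisfy the box condition by the definition of $J(v)$, and so does $z_i$ if $j\in J_i$. If $j\notin J_i$, then some $r$ satisfies $f_i(r)\ge t$ and $g_j(1-r)\ge t$. Since $\rho_i\le r$, we get $g_j(1-\rho_i)\ge t$. Thus $(\bigwedge\Gamma)(w')\ge t$.

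*Comparison with $w$.* We prove two statements simultaneously by induction on $\psi$:

- if $\operatorname{Lit}(\psi)\subseteq\Sigma$, then $\psi(w')\le\psi(w)$;
- if $\operatorname{Lit}(\neg\psi)\subseteq\Sigma$, then $\psi(w')\ge\psi(w)$.

Atoms were treated above. The step for connectives follows from the definition of $\operatorname{Lit}$; an argument that contributes both polarities has equal values at $w$ and $w'$.

Let $\psi=\Diamond\chi$. For every world $z$ attached to $w'$, there is an original world $v$ with $z\sqsubseteq v$ and $R(w',z)\le R(w,v)$. This gives the first statement. For every original world $v$, the world $v'\sqsubseteq v$ is attached with the same weight. Applying $\sqsubseteq$ to $\neg\chi$ gives the second statement. Hence $w'\sqsubseteq w$. ∎

### Details for Section 7

**Lemma A.1.** *Every hedge $f\in\mathsf T_{\rm iso}$ is $\mathsf N$-definable.*

*Proof.* We may assume that $f$ is not constant. For $t\in(f(0),f(1)]$, let $a(t)$ be the least $x$ with $f(x)\ge t$. This is a non-zero critical point with value $t$. Increasing isometries are translations, so by Lemma 3.6 the difference $a(t)-t$ takes finitely many values $c_1<\dots<c_m$.

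Choose $\varepsilon>0$ smaller than all gaps between these values. Since $a$ is increasing, for $t<t'<t+\varepsilon$ we have
$$(a(t')-t')-(a(t)-t)>-\varepsilon,$$
so this difference is non-negative. Hence $a(t)-t$ is non-decreasing. Put $t_i=\sup\{t\mid a(t)-t=c_i\}$. We claim that
$$f(x)=f(0)\vee\bigvee_{i=1}^m\bigl(S_{-c_i}(x)\wedge t_i\bigr).$$

Both sides lie in $[f(0),f(1)]$. Let $t\in(f(0),f(1)]$ differ from all $t_i$, and let $i$ be least with $t<t_i$. Then $a(t)=t+c_i$, and each side is at least $t$ iff $x\ge t+c_i$. This holds for all but finitely many $t$ in the interval, so the two sides are equal. ∎
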